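\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\alph*)}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{Lower bounds for multi-parametric matroids -- Independence tests and most vital elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

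\begin{abstract}
Consider a matroid with $m$ elements whose weights depend linearly on a fixed number $p$ of parameters.
Hausbrandt and Ruzika compute minimum weight bases for all parameter vectors with $\bigO(m^{2p})$ independence tests, and most vital elements with $\bigO(m^{2p+1})$ tests.
We determine the best possible exponents up to an additive $2/3$.
For matroids given by an oracle and a fixed number $\ell\geq0$ of interdicted elements, $\Omega(m^{p+\ell+1/3})$ tests are necessary in the worst case, even with randomization and rank queries, and $\bigO(m^{p+\ell+1})$ tests suffice.
For $p=1$ and $\ell\geq1$, the lower bound is tight up to a factor of $\log m$.
Corresponding bounds follow for the weight set decomposition.
We also construct regular matroids for which every decomposition of the parameter space into connected regions with a common most vital element has $\Omega(m^{(3p+1)/2})$ parts.
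\end{abstract}

\end{frontmatter}

\section{Introduction}
In a parametric matroid, the weight of each of the $m$ elements is an affine function of $p$ real parameters, and a minimum weight basis is sought for all parameter vectors at once.
In the $\ell$-interdiction version, one asks instead for $\ell$ elements whose removal makes the minimum weight of a basis as large as possible.
Since a general matroid is accessed through an oracle, two quantities limit any algorithm for these problems: the number of independence tests it has to perform and the size of the solution it has to write down.

For one parameter, the optimal basis changes $\Theta(m^{4/3})$ times in the worst case, cf.\ \cite{dey,eppstein}.
For several parameters, there are $\bigO(m^{2p})$ regions of optimality, cf.\ \cite{onn,seipp}, and this is also the bound in the recent work of \cite{michini}.
Parametric matroid interdiction was introduced by \cite{hbrs} and extended to larger budgets by \cite{hr24} and \cite{hnr}.
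Our starting point is the article of \cite{hr25}.
They solve the $p$-parametric problem with $\bigO(m^{2p})$ independence tests and apply their algorithm to the weight set decomposition and to one-interdiction.
For the latter, they bound the number of surface patches of a solution by $\bigO(m^{(2p+1)(p+\varepsilon)})$.

Much less is known from below.
A direct sum of $p$ instances of \cite{eppstein} has $\Omega(m^{4p/3})$ regions, and this carries over to one-interdiction by doubling all elements, cf.\ \cite[Theorem~3.11]{hbrs}.
However, a large solution does not force many tests.
Indeed, for $p\geq4$, these instances have more regions than our upper bound needs tests.
We are not aware of a published lower bound on the number of tests for any of these parametric problems.

This article gives lower bounds for both quantities.
Throughout, $p$ and $\ell$ are fixed.

First, we prove that $\Omega(m^{p+\ell+1/3})$ tests are necessary in the worst case.
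This holds for randomized algorithms, for rank queries, and for matroids that are promised to be representable over $\Q$.
A simple argument shows that $\bigO(m^{p+\ell+1})$ tests suffice, so the coefficient of $p$ in the exponent can be lowered from two to one, and no further.
For $p=1$ and $\ell\geq1$, we match the lower bound up to a logarithmic factor.
In all other cases, a gap of $m^{2/3}$ remains.
For $p\geq2$, an algorithm matching our lower bound would improve the best bounds that we know of for the $k$-set problem in $\R^{p+1}$.
Table~\ref{tab:results} compares the results.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
Problem & Previously & Sufficient & Necessary\\
\hline
$p$-parametric matroid & $\bigO(m^{2p})$ & $\bigO(m^{p+1})$ & $\Omega(m^{p+1/3})$\\
Weight set, $d$ objectives & $\bigO(m^{2d-2})$ & $\bigO(m^{d})$ & $\Omega(m^{d-2/3})$\\
One-interdiction, $p\geq 2$ & $\bigO(m^{2p+1})$ & $\bigO(m^{p+2})$ & $\Omega(m^{p+4/3})$\\
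One-interdiction, $p=1$ & $\bigO(m^{3})$ & $\bigO(m^{7/3}\log m)$ & $\Omega(m^{7/3})$\\
\hline
\end{tabular}
\caption{Worst-case numbers of independence tests. The second column refers to the method of \cite{hr25}. The last two columns are proved here.}
\label{tab:results}
\end{table}

Second, we construct regular matroids for which a solution of the one-interdiction problem has $\Omega(m^{(3p+1)/2})$ connected patches.
Thus, each additional parameter can multiply the size of a solution by $m^{3/2}$, rather than by the factor $m^{4/3}$ inherited from the problem without interdiction.

Our proofs build on several known ideas.
Hiding a small modification of a matroid from an oracle algorithm is classical, cf.\ \cite{jensen,doron}.
The use of point--line incidences for parametric matroids, with concurrent lines perturbed into concave chains, is due to \cite{eppstein}.
We need many \emph{flats of one rank} instead of many bases, which calls for a different matroid.
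Our step from one to $p$ parameters is analogous to the lifting of planar $k$-set constructions, cf.\ \cite{edelsbrunner,toth}.
The second construction uses crossing bundles of parallel lines, as do the constructions of long monotone paths in arrangements, cf.\ \cite{balogh}.

Section~\ref{sec:prelim} fixes the notation and the model.
Section~\ref{sec:tests} contains the general bounds on the number of tests.
We apply them to the weight set decomposition in Section~\ref{sec:wsd} and to one-parametric interdiction in Section~\ref{sec:one}.
The size of a solution is the subject of Section~\ref{sec:size}.

\section{Preliminaries}\label{sec:prelim}
This section collects the definitions and the known results that we use.
We write $S+e$ and $S-e$ for $S\cup\{e\}$ and $S\setminus\{e\}$, and $[n]$ for $\{1,\dotsc,n\}$.
Constants in asymptotic notation may depend on $p$ and $\ell$.

\textbf{Matroids.}
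We follow the terminology of \cite{oxley}.
A matroid $\M$ has a ground set $E$ with $m$ elements, a rank function $\rk_\M$, and a closure operator $\cl_\M$.
A \emph{flat} is a set that equals its closure, and a \emph{coloop} is an element that lies in every basis.
The \emph{truncation} to rank $k$ keeps the independent sets with at most $k$ elements.
For a basis $B$ and $g\notin B$, the unique circuit in $B+g$ is denoted by $C(g,B)$.
A matroid is \emph{regular} if it is represented by a totally unimodular matrix.

\textbf{Multi-parametric matroids and interdiction.}
Each $e\in E$ has a weight $w(e,\lambda)$, an affine function of $\lambda\in\R^p$ with rational coefficients, and $w(S,\lambda)\coloneqq\sum_{e\in S}w(e,\lambda)$.
The parameter vector ranges over a product $I$ of $p$ intervals with non-empty interior.
For $R\subseteq E$, let
\[
y_R(\lambda)\coloneqq\min\{w(B,\lambda)\colon B \text{ is a basis of } \M,\ B\cap R=\emptyset\}.
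\]
We abbreviate $y_{\{e\}}$ by $y_e$.

\begin{problem}[$p$-Parametric matroid $\ell$-interdiction problem]\label{prob:main}
For every $\lambda\in I$, determine $y(\lambda)\coloneqq\max\{y_R(\lambda)\colon |R|=\ell\}$ and a set $R$ that attains the maximum.
If $\ell=0$, also determine a minimum weight basis.
\end{problem}

As usual, we assume that $y$ is finite.
The case $\ell=0$ is the $p$-parametric matroid problem.
For $\ell=1$, an element $e$ with $y_e(\lambda)=y(\lambda)$ is called \emph{most vital} at $\lambda$.
Our constructions use only a bounded part of $\R^p$.
After shifting and scaling the parameters, they therefore apply to every $I$.

The \emph{separating hyperplane} $h(e,f)$ consists of the points where $e$ and $f$ have the same weight, whenever these points form a hyperplane.
Let $A(H^=)$ be the arrangement of all separating hyperplanes.
The order of the weights is constant on each of its cells.
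Hence, a basis that is optimal at an inner point of a cell is optimal on the closure of the cell.
\cite{hr25} assume that the separating hyperplanes are distinct and not vertical.
Both of our lower bounds survive small perturbations of the weights, so they hold under this assumption as well.

\begin{theorem}[\cite{dey}]\label{thm:dey}
For $p=1$, the minimum weight of a basis of a matroid with $m$ elements is a piecewise linear function with $\bigO(m^{4/3})$ breakpoints.
\end{theorem}

\begin{lemma}[{\cite[Lemma~3.4]{hbrs}}]\label{lem:replacement}
Let $B$ be a minimum weight basis at $\lambda$ and let $e\in B$ not be a coloop.
Let $r(e)$ be a lightest element $g\notin B$ with $e\in C(g,B)$.
Then $B-e+r(e)$ has minimum weight among the bases that avoid $e$.
\end{lemma}

\textbf{Oracle algorithms.}
An algorithm receives $E$ and the weights explicitly and learns about $\M$ only by queries.
An \emph{independence test} asks whether a set is independent.
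A \emph{rank query} asks for the rank of a set and is at least as informative.
The output has to describe the solution without further access to the oracle.
A randomized algorithm has to be correct with probability at least $2/3$ on every instance, and we count its expected number of queries.

\section{The number of independence tests}\label{sec:tests}
In this section, we first reduce the lower bound to a counting problem for flats.
We then construct a matroid with many such flats and, finally, prove the upper bound.

\textbf{Hiding a flat.}
For $\lambda\in I$ and $t\in\R$, let $E(\lambda,t)\coloneqq\{e\in E\colon w(e,\lambda)\leq t\}$.

\begin{definition}[Threshold flat]
A \emph{threshold flat} of a matroid with $p$-parametric weights is the closure of a set $E(\lambda,t)$.
\end{definition}

Suppose that we truncate a matroid to the rank of a threshold flat.
At a suitable parameter vector, the optimal basis then spans this flat.
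The next lemma, an instance of principal truncation, destroys all bases that span the flat and changes nothing else.

\begin{lemma}\label{lem:hide}
Let $\N$ be a matroid of rank greater than $k\geq1$, let $\M$ be its truncation to rank $k$, and let $G$ be a flat of $\N$ of rank $k$.
Remove from the independent sets of $\M$ all $k$-element subsets of $G$.
The result is a matroid $\M^G$, and $\rk_{\M^G}(S)=\rk_\M(S)$ holds whenever $\cl_\N(S)\neq G$.
\end{lemma}
\begin{proof}
The remaining family is non-empty and closed under taking subsets.
Let $X$ and $Y$ be members with $|X|<|Y|$.
Any augmentation of $X$ from $Y$ in $\M$ stays in the family, unless $|X|=k-1$ and $X\subseteq G$.
In that case $|Y|=k$, so there is an element $e\in Y\setminus G$.
Since $G$ is a flat, $X+e$ is independent in $\N$, and it is not contained in $G$.
Thus, $\M^G$ is a matroid.

If $\rk_\N(S)<k$, then no subset of $S$ has been removed.
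If $\rk_\N(S)\geq k$ and $\cl_\N(S)\neq G$, then $S$ contains an element outside $G$.
This element is not a loop and extends to a $k$-element subset of $S$ that is independent in $\N$.
Hence, $S$ has rank $k$ in both $\M$ and $\M^G$.
\end{proof}

\begin{lemma}\label{lem:reduction}
Let $\N_0$ be a matroid with $n\geq\ell$ elements and $p$-parametric weights.
Suppose that it has $N$ threshold flats of the same rank $r$, where $1\leq r<\rk(\N_0)$.
Then every randomized algorithm for Problem~\ref{prob:main} needs at least $\frac13N\binom{n}{\ell}$ rank queries on some instance with $2n$ elements, even if it only has to determine $y$.
\end{lemma}
\begin{proof}
For each of the $N$ flats $F$, fix a pair $(\lambda_F,t_F)$ that defines it.
Choose $D$ such that $-D$ is smaller than every $t_F$ and than every weight at every $\lambda_F$.
Let $\N$ arise from $\N_0$ by adding a set $U$ of $n$ coloops of constant weight $-D$.
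Put $k\coloneqq r+n-\ell$, and let $\M$ be the truncation of $\N$ to rank $k$.

For each $F$ and each $R\subseteq U$ with $|R|=\ell$, the set
\[
G\coloneqq F\cup(U\setminus R)
\]
is a flat of $\N$ of rank $k$.
These $N\binom n\ell$ flats are distinct.
Let $y$ and $y^G$ be the functions of Problem~\ref{prob:main} for $\M$ and $\M^G$.
Since $\rk(\N)\geq k+\ell+1$, the complement of any $\ell$ elements has rank greater than $k$ in $\N$.
By Lemma~\ref{lem:hide}, $y$ and $y^G$ are therefore finite.
We claim that
\begin{equation}\label{eq:differ}
y^G(\lambda_F)>y(\lambda_F).
\end{equation}

In the proof of the claim, all weights are evaluated at $\lambda_F$.
Let $X$ have minimum weight among the independent sets of $\N$ with $k+\ell$ elements, and put $\omega\coloneqq w(X)+\ell D$.
Given any set $R'$ of $\ell$ elements, delete $\ell$ elements from $X$, including all of $X\cap R'$.
Each deleted element has weight at least $-D$, so we obtain a basis of $\M$ that avoids $R'$ and has weight at most $\omega$.
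Hence, $y(\lambda_F)\leq\omega$.

Now let $B$ be any basis of $\M^G$ that avoids $R$.
It contains an element $e\notin G$.
The set $S\coloneqq E(\lambda_F,t_F)\setminus R$ has closure $G$ in $\N$.
As $e$ lies neither in $S$ nor in $R$, its weight exceeds $t_F$.
As $S$ has rank $k$, there is an element $f\in S$ such that $B'\coloneqq B-e+f$ is an independent set of $\N$ with $k$ elements.
The set $R$ consists of coloops outside $B'$, so $B'\cup R$ is independent in $\N$ and has $k+\ell$ elements.
Consequently,
\[
w(B)>w(B')=w(B'\cup R)+\ell D\geq\omega .
\]
This gives $y^G(\lambda_F)>\omega$ and proves~\eqref{eq:differ}.

Run the algorithm on $\M$ and on $\M^G$ with the same random bits.
If the run on $\M$ queries no set $S$ with $\cl_\N(S)=G$, then the two runs coincide by Lemma~\ref{lem:hide}.
By~\eqref{eq:differ}, one of them is then wrong, which has probability at most $2/3$.
Thus, for each $G$, the run on $\M$ queries a set with closure $G$ with probability at least $1/3$.
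A set has only one closure, so summing over all $G$ proves the lemma.
\end{proof}

\begin{remark}\label{rem:robust}
The proof yields three additional facts.
\begin{enumerate}
\item The finitely many strict inequalities~\eqref{eq:differ} persist under small perturbations of the weights.
\item If $\N_0$ is representable over $\Q$, so are all instances in the proof.
A generic linear map to $\Q^{k+1}$ gives a representation of the truncation of $\N$ to rank $k+1$.
Its quotient by a generic vector represents $\M$, and its quotient by a generic vector in the span of $G$ represents $\M^G$.
\item For $\ell\geq1$, it does not help to omit the values $y(\lambda)$ from the output.
The set $X$ contains $U$.
For $R'\neq R$, we can therefore keep an element of $R\setminus R'$ when deleting from $X$, and we obtain a basis of $\M^G$.
Hence, $R$ is the unique optimal set of $\M^G$ at $\lambda_F$.
The run on $\M$ names only one set at $\lambda_F$, so the last step of the proof gives at least $N\bigl(\frac23\binom n\ell-1\bigr)$ queries.
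\end{enumerate}
\end{remark}

\textbf{Many threshold flats of one rank.}
We start from many incidences between points and lines, and we read the lines as weight functions.
The number of lines below a point varies from point to point, so it must not influence the rank.
To achieve this, we give each point its own two-dimensional space.
Additional elements with steep weights span this space whenever $\lambda_1$ is not close to the point.

\begin{lemma}\label{lem:flats}
For all integers $p\geq1$ and $q\geq2$, there is a matroid $\N_0$ with $(2p+4)q^3$ elements and $p$-parametric weights that is representable over $\Q$ and has at least $q^{3p+1}$ threshold flats of one rank $r$ with $1\leq r<\rk(\N_0)$.
\end{lemma}
\begin{proof}
Following \cite{elekes}, take the $q^3$ points $(x,z)\in[q]\times[q^2]$ and the $2q^3$ lines $z=a-bx$ with $(a,b)\in[2q^2]\times[q]$.
Each point lies on exactly $q$ lines, one for each $b$.
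Apply the shear $(x,z)\mapsto(x-z/(2q^2),z)$.
Afterwards, the points $P=(x_P,z_P)$ have distinct first coordinates and still satisfy $1\leq z_P\leq q^2$.
No line becomes vertical, and we write the line $e$ as $z=a_e+b_ex$.
Let $\delta$ be the smallest distance between two of the numbers $x_P$.
Put $T\coloneqq q^2+1$ and $K\coloneqq 2T/\delta$, and let $\varepsilon>0$ be a sufficiently small rational number.

We use a rational vector space whose basis consists of two vectors $u_P,u'_P$ for each point $P$ and one vector $v_{i,j,\sigma}$ for each $i\in\{2,\dotsc,p\}$, $j\in[q^3]$, and $\sigma\in\{-1,1\}$.
Let $V_P$ be the span of $u_P$ and $u'_P$.
The matroid $\N_0$ has three kinds of elements.
\begin{enumerate}
\item Each line $e$ is an element with vector $\sum_{P\in e}(u_P+b_eu'_P)$ and weight $a_e+b_e\lambda_1+\varepsilon b_e^2$.
\item For each $P$ and each $\sigma\in\{-1,1\}$, there are two elements with vectors $u_P$ and $u'_P$, both of weight $T+\sigma K(\lambda_1-x_P)$.
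\item For each triple $(i,j,\sigma)$, there is an element with vector $v_{i,j,\sigma}$ and weight $2\sigma T(\lambda_i-j)$.
\end{enumerate}
These are $2q^3+4q^3+2(p-1)q^3$ elements, and $\rk(\N_0)=2pq^3$.

Choose a point $P$, a line $e$ through $P$, and $j_2,\dotsc,j_p\in[q^3]$.
There are $q^{3p+1}$ such choices.
Put
\[
\lambda\coloneqq\bigl(x_P-2\varepsilon b_e,\ j_2+\tfrac12,\dotsc,\ j_p+\tfrac12\bigr)
\quad\text{and}\quad t\coloneqq z_P-\varepsilon b_e^2 .
\]
For small $\varepsilon$, we have $0<t\leq T-1$.
We determine the span of $E(\lambda,t)$.

As $\varepsilon\to0$, the weights of the elements of kind (b) that belong to $P$ tend to $T$.
So none of them lies in $E(\lambda,t)$.
For each $P'\neq P$, one sign $\sigma$ gives two elements whose weight has a limit of at most $T-K\delta=-T$.
Hence, the span contains $V_{P'}$, and with it the vector of every line that misses $P$.
A line $f$ through $P$ has weight
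\[
z_P-2\varepsilon b_eb_f+\varepsilon b_f^2=t+\varepsilon(b_f-b_e)^2 .
\]
Distinct lines through $P$ have distinct slopes, so $e$ is the only one of them in $E(\lambda,t)$.
Finally, every weight of kind (c) has absolute value at least $T$.
For each pair $(i,j)$, exactly one of the two elements therefore lies in $E(\lambda,t)$.
Its sign is $\sigma(i,j)=-1$ if $j\leq j_i$ and $\sigma(i,j)=1$ otherwise.
Altogether, the span is
\[
\bigoplus_{P'\neq P}V_{P'}\ \oplus\ \langle u_P+b_eu'_P\rangle\ \oplus\ \bigoplus_{i,j}\langle v_{i,j,\sigma(i,j)}\rangle .
\]
Its dimension is $r=(p+1)q^3-1<2pq^3$ for every choice.
The span determines $P$, the slope $b_e$ and thus $e$, and all $j_i$.
Sets with different spans have different closures, so the $q^{3p+1}$ threshold flats are distinct.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $p\geq1$ and $\ell\geq0$ be fixed.
Every randomized algorithm for Problem~\ref{prob:main} needs $\Omega(m^{p+\ell+1/3})$ independence tests or rank queries in the worst case, even on matroids that are representable over $\Q$.
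\end{theorem}
\begin{proof}
Let $q$ be maximal such that $n\coloneqq(2p+4)q^3\leq m/2$.
Lemmas~\ref{lem:reduction} and~\ref{lem:flats} give the bound $\frac13q^{3p+1}\binom n\ell\in\Omega(m^{p+\ell+1/3})$.
Adding $m-2n$ loops to all instances does not affect the argument.
Representability follows from Remark~\ref{rem:robust}.
\end{proof}

\textbf{An upper bound.}
The algorithm of \cite{hr25} performs one test per cell of $A(H^=)$.
Most of these tests can be saved, since the decision about an element depends only on the hyperplanes that involve this element.

\begin{theorem}\label{thm:upper}
For fixed $p\geq1$ and $\ell\geq0$, Problem~\ref{prob:main} can be solved deterministically with $\bigO(m^{p+\ell+1})$ independence tests and polynomial additional time.
\end{theorem}
\begin{proof}
First, let $\ell=0$.
Break ties between weights by a fixed order of $E$, and let $E_e(\lambda)$ be the set of elements that precede $e$ at $\lambda$.
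The greedy algorithm accepts $e$ if and only if $e\notin\cl(E_e(\lambda))$.
We run it at an inner point of every cell of $A(H^=)$ and store each decision under the key $(e,E_e(\lambda))$.
A test is only performed when the key is new.
The set $E_e(\lambda)$ is constant on each cell of the arrangement of the at most $m-1$ hyperplanes $h(e,f)$, and this arrangement has $\bigO(m^p)$ cells.
Hence, there are $\bigO(m^{p+1})$ keys.

For $\ell\geq1$, we do this on $E\setminus R$ for each of the $\binom m\ell$ sets $R$.
On each cell of $A(H^=)$, the function $y$ is then the maximum of $\binom m\ell$ known affine functions.
In fixed dimension, this maximum can be computed in polynomial time, and no test is needed for it.
\end{proof}

The remaining gap is related to the $k$-set problem.
A \emph{$k$-set} of a finite point set is a subset of $k$ points that is cut off by an open half-space.

\begin{corollary}\label{cor:ksets}
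Suppose that, for some fixed $p$, $\ell$, and $c$, Problem~\ref{prob:main} can be solved with $\bigO(m^{p+\ell+1-c})$ rank queries.
Then $n$ points in $\R^{p+1}$ have $\bigO(n^{p+1-c})$ many $k$-sets for each $1\leq k<n$.
\end{corollary}
\begin{proof}
A small perturbation destroys no $k$-set, so we may assume that the points $(b_e,a_e)\in\R^p\times\R$ are rational.
Give the free matroid on these points the weights $a_e+\lambda^\top b_e$.
Every $k$-set is cut off from below or from above by a non-vertical hyperplane.
After reflecting the last coordinate if necessary, at least half of the $k$-sets are threshold flats of rank $k$.
Now apply Lemma~\ref{lem:reduction}.
\end{proof}

Matching Theorem~\ref{thm:lower} would mean $c=2/3$.
The best savings for $k$-sets that we know of are $c=1/(p+1)$ for $p\geq3$, cf.\ \cite{cao}, and $c=1/2+\varepsilon$ for some $\varepsilon>0$ if $p=2$, cf.\ \cite{sst,ksets}.
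Conversely, Lemma~\ref{lem:reduction} applied to the point sets of \cite{toth} gives only $m^{p+\ell}e^{\Omega(\sqrt{\log m})}$ queries.
The polynomial factor $m^{1/3}$ is thus gained by the matroid of Lemma~\ref{lem:flats}.

\section{Application 1: Weight set decomposition}\label{sec:wsd}
We now transfer the bounds to the multi-objective matroid problem.
Each element has a cost vector $c_e\in\Q^d$, and $c(B)\coloneqq\sum_{e\in B}c_e$.
The \emph{weight set} $\Lambda$ consists of the vectors $\mu\in\R^d$ with positive entries that sum to one.
An \emph{extreme supported non-dominated point} is a vector $c(B)$ that is the unique minimizer of $\mu^\top c(B)$ among the cost vectors of bases for some $\mu\in\Lambda$.
The \emph{weight set decomposition} lists these points together with the parts of $\Lambda$ on which they are optimal.

\begin{theorem}
Let $d\geq2$ be fixed.
The weight set decomposition of a matroid with $d$ objectives can be computed with $\bigO(m^d)$ independence tests.
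Every randomized algorithm that lists the extreme supported non-dominated points needs $\Omega(m^{d-2/3})$ independence tests or rank queries in the worst case.
\end{theorem}
\begin{proof}
Put $p\coloneqq d-1$.
On $\Lambda$, the weights $\mu^\top c_e$ are affine in $\mu_1,\dotsc,\mu_p$.
Theorem~\ref{thm:upper} provides an optimal basis for every $\mu$, from which the decomposition is obtained without further tests.

For the lower bound, take the instances of Theorem~\ref{thm:lower} with $\ell=0$.
Choose a simplex in $\R^p$ with rational vertices $s_1,\dotsc,s_d$ that contains all points $\lambda_F$ in its interior.
Define $c_{e,i}\coloneqq w(e,s_i)$, so that $\mu^\top c_e=w(e,\sum_i\mu_is_i)$ for $\mu\in\Lambda$.
The extreme supported non-dominated points determine $\min_B\mu^\top c(B)$ for every $\mu\in\Lambda$, and hence all values $y(\lambda_F)$.
The proof of Lemma~\ref{lem:reduction} uses no other part of the output.
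\end{proof}

\section{Application 2: One-parametric interdiction}\label{sec:one}
In this section, we show that the exponent in Theorem~\ref{thm:lower} is optimal for $p=1$ and $\ell\geq1$.
Sweeping the parameter line separately for each removed element costs $\bigO(m^3)$ tests.
Instead, we sweep once and find the affected elements by binary search in a fundamental circuit, a device known from matroid intersection, cf.\ \cite{chakrabarty}.

\begin{theorem}\label{thm:tight}
Let $p=1$ and let $\ell\geq1$ be fixed.
Problem~\ref{prob:main} can be solved deterministically with $\bigO(m^{\ell+4/3}\log m)$ independence tests, and $\Omega(m^{\ell+4/3})$ tests are necessary in the worst case.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}.
For the upper bound, it suffices to compute all functions $y_e$ of a matroid without coloops with $\bigO(m^{7/3}\log m)$ tests.
Applying this after each of the $\binom m{\ell-1}$ deletions of $\ell-1$ elements yields all functions $y_R$.
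No coloops occur there, since $y$ is finite.

We may assume that the weight functions have distinct slopes and that no two pairs of them cross at the same parameter value.
Otherwise, we pick an inner point of each cell of $A(H^=)$ and perturb the weights so slightly that all strict inequalities between them persist at these points.
The bases found at these points are then optimal for the original weights on the corresponding cells.

We sweep from left to right and maintain the optimal basis $B$ and, for each $e\in E$, the optimal basis $B^e$ that avoids $e$.
We have $B^e=B$ for $e\notin B$, and $B^e=B-e+r(e)$ for $e\in B$ by Lemma~\ref{lem:replacement}.
The greedy algorithm initializes these bases with $\bigO(m^2)$ tests.
At a crossing, two elements $f$ and $g$ that are adjacent in the order of the weights change places.
Let $g$ be the lighter one afterwards.
In any matroid that contains both, the optimal basis can only change by exchanging $f$ for $g$, and one test decides whether it does.
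There are three cases.
\begin{enumerate}
\item Let $g\in B$.
Then $B$ and the order of the elements outside $B$ remain the same, and so does every $r(e)$.
\item Let $f\in B$ and $g\notin B$.
We test $B-f+g$.
If this set is dependent, nothing changes, as in (a).
Otherwise, it replaces $B$, and we update each $B^e$ with at most one test.
By Theorem~\ref{thm:dey}, this happens $\bigO(m^{4/3})$ times.
\item Let $f,g\notin B$.
Then $B$ remains the same.
The element $r(e)$ changes, namely to $g$, exactly if $r(e)=f$ and $e\in C(g,B)$.
For $S\subseteq B$, the set $(B\setminus S)+g$ is independent if and only if $S$ meets $C(g,B)$.
We start with $S=\{e\in B\colon r(e)=f\}$ and recursively halve every set that meets $C(g,B)$.
If $u$ elements are affected, this finds them with $\bigO(1+u\log m)$ tests.
\end{enumerate}
Each element $e$ found in (c) marks a breakpoint of $y_e$.
By Theorem~\ref{thm:dey}, the numbers $u$ therefore sum to $\bigO(m\cdot m^{4/3})$.
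There are $\binom m2$ crossings, so we use $\bigO(m^2+m^{7/3}\log m)$ tests in total.
\end{proof}

\section{The size of a solution for one-interdiction}\label{sec:size}
We now let $\ell=1$ and turn from the number of tests to the size of the output.

\begin{definition}[Patch]
A \emph{patch} is a connected subset of $I$ on which one and the same element is most vital throughout.
\end{definition}

The connected surface patches of the upper envelope $y$, which \cite{hr25} count and compute, project to patches that cover $I$.
We bound the size of every such cover from below.
Connectedness is essential here, as there are only $m$ elements.

\textbf{Prescribing the most vital element.}
A \emph{hinge} is a pair $(g,g')$ of affine functions of $\lambda$.
Let $H$ be a bipartite graph in which every vertex $v$ carries a non-empty finite set of hinges and every edge $j$ carries a rational number $c_j$.
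For a vertex $v$ and an edge $j=\{u,v\}$, define
\[
Z_v\coloneqq\min_{(g,g')\text{ at }v}\max\{g,g'\}
\qquad\text{and}\qquad
\varphi_j\coloneqq\min\{Z_u,Z_v\}-c_j .
\]

\begin{lemma}\label{lem:gadget}
Let $I$ be compact.
There is a regular matroid without coloops and with $p$-parametric weights that has one element for each edge of $H$ and two elements for each hinge, such that the following holds on $I$.
The function $y_j-\varphi_j$ is the same for all edges $j$, and $y_e<y_j$ for every hinge element $e$ and every edge $j$.
\end{lemma}
\begin{proof}
Take a unit vector $x_j$ for each edge $j$ and a unit vector $x_h$ for each hinge $h$.
Let $W$ bound the absolute values of all $c_j$ and of all hinge functions on $I$, and let $D>4W$.
The edge $j$ has the vector $x_j$ and the weight $c_j-D$.
A hinge $h=(g,g')$ at $v$ gives an element with vector $x_h$ and weight $g$, and an element with vector $x_h+\sum_{j\ni v}x_j$ and weight $g'$.
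The matrix of these vectors arises from the edge--vertex incidence matrix of $H$ by repeating columns and appending unit rows and unit columns.
Since $H$ is bipartite, it is totally unimodular.

At any $\lambda\in I$, the greedy algorithm first takes all edges and then one element of each hinge, namely a lighter one.
The fundamental circuit of the other element of a hinge at $v$ consists of the two elements of the hinge and the edges at $v$.
These circuits cover all elements, so there is no coloop.
By Lemma~\ref{lem:replacement}, an edge $j=\{u,v\}$ is replaced by an element of weight $\min\{Z_u,Z_v\}$.
Hence, $y_j-y_\emptyset=D+\varphi_j\geq D-2W$.
A hinge element in the basis is replaced by its partner, so every hinge element $e$ satisfies $y_e-y_\emptyset\leq2W<D-2W$.
\end{proof}

\textbf{The construction.}
The graph $H$ has one component for each parameter.
In the first component, the best edge changes about $m^2$ times.
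In each of the others, the functions $\varphi_j$ are small except at about $m^{3/2}$ narrow peaks.
All peaks have the same height, so each of them cuts every region of the first component.

\begin{theorem}\label{thm:size}
For all integers $p\geq1$ and $q\geq2$, there is a regular matroid without coloops, with at most $6pq^2$ elements and with $p$-parametric weights, such that every cover of $I$ by patches has at least $q^{3p+1}$ members.
For fixed $p$, a solution of the one-interdiction problem thus has $\Omega(m^{(3p+1)/2})$ patches in the worst case.
\end{theorem}
\begin{proof}
Put $Q\coloneqq q^2$ and $I\coloneqq[0,2Q]\times[0,2q]^{p-1}$.
Let $\zeta(x)\in[0,1]$ be the distance from $x$ to the nearest even integer.
For a positive integer $n$ and $x\in[0,2n]$, we have
\[
\zeta(x)=\min_{0\leq s\leq n}|x-2s|
\qquad\text{and}\qquad
1-\zeta(x)=\min_{1\leq s\leq n}|x-2s+1| .
\]
An absolute value is a maximum of two affine functions.
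On $[0,2n]$, a positive multiple of $\zeta$ plus a constant is therefore a function $Z_v$ with $n+1$ hinges.
A negative multiple plus a constant needs $n$ hinges, and a constant needs one.
For $s\in[Q]$, let $\theta_s\coloneqq(s-\frac12)/Q$.

The first component of $H$ is a star with edges $1,\dotsc,Q$.
Its center has the function $2\zeta(\lambda_1)$.
The leaf of edge $s$ has the constant function $2\theta_s$, and $c_s\coloneqq\theta_s$.
This gives
\begin{equation}\label{eq:star}
\varphi_s=2\min\{\zeta(\lambda_1),\theta_s\}-\theta_s=\zeta(\lambda_1)-|\zeta(\lambda_1)-\theta_s|\in[-1,1].
\end{equation}

For each $i=2,\dotsc,p$, we add a complete bipartite graph with vertices $u_a$ and $v_b$, where $a,b\in\{0,\dotsc,q-1\}$.
Let $\alpha_a\coloneqq(a+\frac12)/Q$ and $\beta_b\coloneqq bq/Q$.
The sums $\alpha_a+\beta_b$ are exactly the numbers $\theta_1,\dotsc,\theta_Q$.
For the edge $j=\{u_a,v_b\}$ and its ends, we set
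\[
Z_{u_a}=8Q\bigl(\zeta(\lambda_i)-2\alpha_a\bigr),\quad
Z_{v_b}=8Q\bigl(2\beta_b-\zeta(\lambda_i)\bigr),\quad
c_j=8Q(\beta_b-\alpha_a)-2 .
\]
From $\min\{x,x'\}=\frac12(x+x')-\frac12|x-x'|$, we obtain
\begin{equation}\label{eq:peak}
\varphi_j=2-8Q\,|\zeta(\lambda_i)-\alpha_a-\beta_b| .
\end{equation}
If $\lambda_i\in\frac1Q\Z$, then $\zeta(\lambda_i)\in\frac1Q\Z$, and all edges of this component have $\varphi_j\leq-2$.
If $\lambda_i\in\frac1Q(\Z+\frac12)$, then $\zeta(\lambda_i)$ is one of the $\theta_s$, and some edge has $\varphi_j=2$.

We apply Lemma~\ref{lem:gadget}, so that the most vital elements are exactly the edges that maximize $\varphi_j$.
The star contributes $Q+2(2Q+1)\leq6Q$ elements, and each other component contributes $Q+2(2Q+q)\leq6Q$ elements.

Call an inner point $\lambda^*$ of $I$ a \emph{center} if $\zeta(\lambda_1^*)=\theta_s$ for some $2\leq s\leq Q-1$ and $\lambda_i^*\in\frac1Q\Z$ for all $i\geq2$.
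The number of centers is
\[
2Q(Q-2)\,(2qQ-1)^{p-1}\geq q^{4}\cdot q^{3(p-1)}=q^{3p+1}.
\]
By~\eqref{eq:star} and~\eqref{eq:peak}, the star edge $s$ is the unique most vital element at $\lambda^*$.
Consider the box
\[
\Bigl\{\lambda\colon|\lambda_1-\lambda_1^*|\leq\tfrac1Q\ \text{ and }\ |\lambda_i-\lambda_i^*|\leq\tfrac1{2Q}\text{ for }i\geq2\Bigr\}\subseteq I .
\]
Its interior contains no other center.
On its two facets in direction $\lambda_1$, the value $\zeta(\lambda_1)$ equals $\theta_{s-1}$ or $\theta_{s+1}$, so $\varphi_{s-1}>\varphi_s$ or $\varphi_{s+1}>\varphi_s$.
On each other facet, some edge has $\varphi_j=2>\varphi_s$.
Hence, $s$ is most vital nowhere on the boundary of the box.
A patch that contains $\lambda^*$ has the most vital element $s$ and is connected, so it lies in the interior of the box.
Thus, no patch contains two centers, which proves the bound.
For arbitrary $m$, choose $q$ maximal with $6pq^2\leq m$ and add loops.
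\end{proof}

The proof uses only strict inequalities at the centers and on the compact boundaries of the boxes.
The bound therefore persists under small perturbations of the weights and for every larger parameter set, including $\R^p$.
It also bounds the running time of every algorithm that lists polyhedra or simplices together with their most vital elements, as the algorithm of \cite{hr25} does.

\section{Conclusion}
For fixed $p$ and $\ell$, the worst-case number of independence tests for the $p$-parametric matroid $\ell$-interdiction problem lies between $\Omega(m^{p+\ell+1/3})$ and $\bigO(m^{p+\ell+1})$.
The lower exponent is the true one for $p=1$ and $\ell\geq1$.
We leave the other cases open; for $p\geq2$, Corollary~\ref{cor:ksets} shows that they cannot be closed from above without progress on $k$-sets.
For one-interdiction, the number of patches can reach $\Omega(m^{(3p+1)/2})$, and we do not know whether this exponent is optimal for $p\geq2$.
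None of our lower bounds is claimed for graphic matroids.
These can be learned completely with $\bigO(m^2)$ tests, since a binary matroid is determined by the fundamental circuits of one basis.
Whether spanning trees admit as many patches as regular matroids remains open.

\begin{thebibliography}{99}

\bibitem[{arXiv:2612.48367(2027)}]{ksets}
An $O(nk^{3/2-\varepsilon})$ bound for $k$-sets in three dimensions, 2027. Preprint, arXiv:2612.48367.

\bibitem[{Balogh et~al.(2004)}]{balogh}
Balogh, J., Regev, O., Smyth, C., Steiger, W., Szegedy, M., 2004. Long monotone paths in line arrangements. Discrete Comput. Geom. 32, 167--176.

\bibitem[{Cao et~al.(2026)}]{cao}
Cao, Y., Qi, H., Wang, H., 2026. The sharp exponent in the second selection lemma. arXiv:2612.38618.

\bibitem[{Chakrabarty et~al.(2019)}]{chakrabarty}
Chakrabarty, D., Lee, Y.T., Sidford, A., Singla, S., Wong, S.C., 2019. Faster matroid intersection. In: Proc. 60th IEEE Symposium on Foundations of Computer Science.

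\bibitem[{Dey(1998)}]{dey}
Dey, T.K., 1998. Improved bounds for planar $k$-sets and related problems. Discrete Comput. Geom. 19, 373--382.

\bibitem[{Doron-Arad et~al.(2023)}]{doron}
Doron-Arad, I., Kulik, A., Shachnai, H., 2023. Lower bounds for matroid optimization problems with a linear constraint. arXiv:2307.07773.

\bibitem[{Edelsbrunner(1987)}]{edelsbrunner}
Edelsbrunner, H., 1987. Algorithms in Combinatorial Geometry. Springer.

\bibitem[{Elekes(2002)}]{elekes}
Elekes, G., 2002. Sums versus products in number theory, algebra and Erd\H{o}s geometry. In: Paul Erd\H{o}s and His Mathematics II. Bolyai Soc. Math. Stud. 11.

\bibitem[{Eppstein(1998)}]{eppstein}
Eppstein, D., 1998. Geometric lower bounds for parametric matroid optimization. Discrete Comput. Geom. 20, 463--476.

\bibitem[{Hausbrandt et~al.(2024)}]{hbrs}
Hausbrandt, N., Bachtler, O., Ruzika, S., Sch\"afer, L.E., 2024. Parametric matroid interdiction. arXiv:2310.05147.

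\bibitem[{Hausbrandt et~al.(2025)}]{hnr}
Hausbrandt, N., Nemesch, L., Ruzika, S., 2025. An approximation framework for parametric matroid interdiction problems. arXiv:2511.11085.

\bibitem[{Hausbrandt and Ruzika(2024)}]{hr24}
Hausbrandt, N., Ruzika, S., 2024. The parametric matroid $\ell$-interdiction problem. arXiv:2408.07546.

\bibitem[{Hausbrandt and Ruzika(2025)}]{hr25}
Hausbrandt, N., Ruzika, S., 2025. Multi-parametric matroids -- Applications to interdiction and weight set decomposition. arXiv:2503.08178.

\bibitem[{Jensen and Korte(1982)}]{jensen}
Jensen, P.M., Korte, B., 1982. Complexity of matroid property algorithms. SIAM J. Comput. 11, 184--190.

\bibitem[{Michini and Wang(2026)}]{michini}
Michini, C., Wang, Y., 2026. Polyhedral structures for parametric linear programs. arXiv:2612.23316.

\bibitem[{Onn(2003)}]{onn}
Onn, S., 2003. Convex matroid optimization. SIAM J. Discrete Math. 17, 249--253.

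\bibitem[{Oxley(2011)}]{oxley}
Oxley, J., 2011. Matroid Theory, 2nd edition. Oxford University Press.

\bibitem[{Seipp(2013)}]{seipp}
Seipp, F., 2013. On Adjacency, Cardinality, and Partial Dominance in Discrete Multiple Objective Optimization. Ph.D. thesis, TU Kaiserslautern.

\bibitem[{Sharir et~al.(2001)}]{sst}
Sharir, M., Smorodinsky, S., Tardos, G., 2001. An improved bound for $k$-sets in three dimensions. Discrete Comput. Geom. 26, 195--204.

\bibitem[{T\'oth(2001)}]{toth}
T\'oth, G., 2001. Point sets with many $k$-sets. Discrete Comput. Geom. 26, 187--194.

\end{thebibliography}

\end{document}
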